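# Which Assortments Can Be Optimal When Learning Consumer Tastes?

Claude

*Autonomous unpublished manuscript*

How far from the myopic assortment can a firm be led by the wish to learn from its sales? In the Hotelling model of Ulu, Honhon, and Alptekinoğlu (2012), the known answer is that the optimal assortment is not less informative than the myopic one. This says nothing when the two are incomparable. We give an exact characterization. Break myopic ties in favor of fewer products. Then, for every prior and horizon, an optimal assortment serves part of every myopic market segment, and none of its products fully covers two adjacent myopic segments or any three. Conversely, every pair obeying these rules occurs as the unique myopic and unique optimal assortments of some two-period instance, which may have additional consumer locations that neither serves. It follows that an optimal assortment has at least one quarter as many products as the myopic one. It also sacrifices at most three times its own fixed costs in immediate profit. Both constants are best possible over all instances.

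*Subject classifications:* assortment planning; locational choice; Bayesian dynamic programming; myopic policies.

## 1. Introduction

A retailer who does not know what consumers like uses its assortment both to earn and to learn. The assortment that earns the most today, the *myopic* assortment, is easy to compute. The *optimal* assortment solves a dynamic program over beliefs and is much harder to find. What does the first tell us about the second? Can learning lead the retailer to abandon a profitable segment, or to carry far fewer products?

We study these questions in the model of Ulu, Honhon, and Alptekinoğlu (2012), henceforth UHA. Each product serves an interval of consumer locations, so an assortment partitions the locations, and finer partitions are more informative. Theorem 1 of UHA shows that an assortment less informative than the myopic one cannot do better than it. As UHA point out, their order is partial, and the optimal and myopic assortments can be incomparable. Splitting a single myopic segment already puts an assortment beyond the reach of the theorem, whatever it does elsewhere.

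Our main result, Theorem 2, identifies every restriction that holds across all instances. With myopic ties broken in favor of fewer products, an optimal assortment obeys three rules:

1. It leaves no myopic segment entirely unserved.
2. None of its segments contains two adjacent myopic segments.
3. None of its segments contains three myopic segments.

Every pair obeying these rules occurs in some instance. In this converse we choose the parameters, the prior, and the number of locations, and we may add locations that neither assortment serves.

Two steps lead to this result. First, we call an assortment *stable* if splitting segments and adding products cannot raise its immediate profit, and we determine how a stable assortment can overlap a myopic one. Second, we show that optimal assortments are stable, and that any stable assortment becomes optimal under a suitable prior once unprofitable locations are added (Theorem 1).

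UHA present their theorem as an analogue of the "stock more" property of censored newsvendor problems (Harpaz et al. 1982, Ding et al. 2002). It rests on the comparison of experiments of Blackwell (1953), as do the myopic policy bounds in Krishnamurthy (2015, §8.6). Much other work on assortment learning develops approximate policies or regret bounds under different demand models (Caro and Gallien 2007, Sauré and Zeevi 2013, Agrawal et al. 2019). Baek et al. (2026) characterize optimal exploration in a logit model where a purchase reveals a new product's quality, and Ahmadnejadsaein et al. (2026) study the worst-case value of assortment experiments. To our knowledge, UHA's theorem has remained the strongest comparison of optimal and myopic assortments in the locational model.

Several of our ingredients are known. That optimal assortments are stable is the Blackwell argument of UHA, applied to arbitrary refinements. The monotonicity used in Lemma 1 is a quadrangle inequality (Yao 1980). The idea of designing a decision problem to make chosen signals valuable appears in Blackwell's theory and in Chen and Waggoner (2017). Here the decision problem must itself be an assortment problem, and the firm must not gain by testing the valuable locations directly.

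The paper makes three contributions. First, it characterizes the possible pairs of myopic and optimal assortments, including the incomparable ones. Second, it shows that stability is the only test of optimality that uses single-period data and remains valid when unprofitable locations are added. Third, it gives sharp bounds on variety and on the profit sacrificed for learning, independent of the prior and the horizon. We leave unchanged the other assertion of UHA's theorem, that uncensored information is weakly more valuable than censored information.

We describe consumer choice in §2 and study the single-period problem in §3. The main results are in §4. We give numerical illustrations in §5, treat full coverage and unobservable market size in §6, and conclude in §7.

## 2. Consumer Choice Model

Consumers are located at real numbers $y_1<\dots<y_N$, which we identify with their indices. A consumer at $y_j$ obtains utility $\bar p-p-d|y_j-x|$ from a product at $x$ with price $p$, where $d>0$. The consumer buys a best product if its utility is nonnegative. Each product has a fixed cost $f>0$ per period and a unit cost $c<\bar p$. We write $R=\bar p-c$.

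As in the dynamic program of UHA, an *assortment* $\mathbf a$ is a possibly empty family of disjoint intervals of locations, called *segments*. The product for segment $I=[j,k]$ is placed at $(y_j+y_k)/2$ and priced at $\bar p-L(I)$, where
$$L(I)=d(y_k-y_j)/2$$
is the *length* of $I$. Exactly the consumers in $I$ buy this product. *Gap* $j$ joins locations $j$ and $j+1$ and has length $g_j=L([j,j+1])$.

A location is *covered* if it belongs to a segment. Two disjoint intervals are *adjacent* if no location lies between them. An assortment *spans* an interval if one of its segments contains that interval.

## 3. Single-Period Problem

Let the *weight* $w_j$ be the expected number of consumers at location $j$, and let $W(I)=\sum_{j\in I}w_j$. The locations, the weights, and $\bar p,c,d,f$ form a *market*. The expected immediate profit is
$$r(\mathbf a)=\sum_{I\in\mathbf a}\rho(I),\qquad \rho(I)=(R-L(I))W(I)-f.$$
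We write $\mathbf a^*$ for a maximizer of $r$ that has the fewest products among all maximizers. We call it the *myopic assortment* and its segments *myopic segments*. We say it is *unique* if $r$ has only one maximizer.

**DEFINITION 1.** Assortment $\mathbf b$ *refines* $\mathbf a$ if every segment of $\mathbf a$ is a union of segments of $\mathbf b$. Assortment $\mathbf a$ is *stable* if $r(\mathbf b)\le r(\mathbf a)$ for every refinement $\mathbf b$. It is *strictly stable* if the inequality is strict whenever $\mathbf b\ne\mathbf a$.

Splitting $I$ at gap $j$ into a left part $I'$ and a right part $I''$ changes profit by $\sigma(I,j)-f$, where
$$\sigma(I,j)=(L(I')+g_j)\,W(I'')+(L(I'')+g_j)\,W(I').\tag{1}$$
Note that $\sigma(I,j)\le L(I)W(I)$, and that $\sigma(I,j)$ cannot decrease when $I$ is enlarged.

**LEMMA 1.** *Assortment $\mathbf a$ is stable if and only if*

(a) *$\sigma(I,j)\le f$ for every $I\in\mathbf a$ and every gap $j$ in $I$, and*

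(b) *$\rho(U)\le0$ for every interval $U$ of locations not covered by $\mathbf a$.*

*It is strictly stable if and only if all these inequalities are strict.*

PROOF. A single split or addition gives a refinement, so the conditions are necessary. Conversely, every refinement is obtained by adding intervals as in (b) and successively splitting subintervals of segments of $\mathbf a$. By the monotonicity of $\sigma$, no step raises profit. With strict inequalities, every step lowers it. □

**DEFINITION 2.** The pair $(\mathbf a^*,\mathbf a)$ is *compatible* if

(C1) every segment of $\mathbf a^*$ meets a segment of $\mathbf a$;

(C2) no segment of $\mathbf a$ contains two adjacent segments of $\mathbf a^*$;

(C3) no segment of $\mathbf a$ contains three segments of $\mathbf a^*$.

The *junction* of two consecutive myopic segments is the interval from the last location of the first to the first location of the second.

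**PROPOSITION 1.** *If $\mathbf a$ is stable, then $(\mathbf a^*,\mathbf a)$ is compatible.*

PROOF. Every myopic segment $J$ has $\rho(J)>0$, because otherwise it could be deleted. Lemma 1(b) then gives (C1).

Next, let $J,J'$ be consecutive myopic segments whose junction has length $g$. We claim that
$$(g+L(J'))W(J)+(g+L(J))W(J')>f.\tag{2}$$
Let $\bar J$ be the smallest interval containing both. Merging them reduces the number of products, so $\rho(\bar J)<\rho(J)+\rho(J')$. If $L(\bar J)\le R$, then $\rho(\bar J)\ge(R-L(\bar J))(W(J)+W(J'))-f$, and (2) follows. If $L(\bar J)>R$, the first term of (2) is at least $(R-L(J))W(J)>f$.

Suppose $I\in\mathbf a$ contains adjacent myopic segments. At the gap $j$ between them, (1) and (2) give $\sigma(I,j)>f$, contradicting stability. This proves (C2).

Finally, suppose $I$ contains consecutive myopic segments $J_1,J_2,J_3$, with junction lengths $g$ and $g'$. By symmetry, assume $g\le g'$. Split $I$ at the gap $j$ just to the left of $J_2$. Then
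$$L(I')+g_j\ge L(J_1)+g,\qquad L(I'')\ge L(J_2)+g'\ge L(J_2)+g.$$
Also $W(I')\ge W(J_1)$ and $W(I'')\ge W(J_2)$. Applying (2) to $J_1,J_2$ again gives $\sigma(I,j)>f$. This proves (C3). □

The next result shows that there is no further obstruction, even though all products share the same fixed cost.

**PROPOSITION 2.** *Let $(\mathbf a^*,\mathbf a)$ be any compatible pair of assortments on $\{1,\dots,N\}$. There is a market with positive weights in which $\mathbf a^*$ is the unique myopic assortment and $\mathbf a$ is strictly stable.*

PROOF. Let $\mathbf a^*=(J_1,\dots,J_k)$ and set $f=1$. We specify $R$, the gap lengths, and the weights. Zero lengths and weights are allowed until Step 4.

*Step 1: Construction.* Call $J_i$ *inner* if $\mathbf a$ spans it, and *outer* otherwise. By (C1), an outer segment has at least two locations. It therefore contains a gap that $\mathbf a$ does not span. Mark one such gap as its *long gap*. Likewise, in each junction that $\mathbf a$ does not span, mark an unspanned gap as a *wall*.

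The marked gaps divide the locations into blocks $B_1,B_2,\dots$, numbered from the left. Every segment of $\mathbf a$ lies in a block, and a junction lies in a block exactly when $\mathbf a$ spans it. Among the myopic segments meeting a block, only the first and last can be outer. The inner ones all lie in one segment of $\mathbf a$. By (C3) there are at most two of them. If there are two, their junction has at least two gaps by (C2).

Choose numbers $s_q\in(0,1/10]$, one for each block, with $s_{q+1}^3\ge8s_q$. Put $\epsilon=s_1^3$ and $M=4(k+1)/\epsilon$, and let $R$ be large. A long gap following $B_q$ gets length $M^{2q+1}$, and a wall gets length $(k+2)R$. Within $B_q$, write $s=s_q$ and assign lengths and *base weights* $u_j$ as follows.

- *No inner segment.* The block contains at most one junction. If there is one, give it length $(1-5s)M^{2q}$ and give its left endpoint base weight $M^{-2q}$.
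- *One inner segment.* Give that segment base weight $1$.
- *Two inner segments.* Give the left one base weight $s$ and the right one base weight $1$. Give the first two gaps of their junction lengths $1-3s+s^2$ and $2s$.

In the last two cases, a junction with an outer segment on its left gets length $s^2$, and one with an outer segment on its right gets length $1-5s$. Unless specified otherwise, a junction's length is placed on its first gap. The base weight of an inner segment is divided equally between its endpoints, which may coincide. All other lengths and base weights are zero.

Finally, set $w_j=u_j+z_j/R$. Here $z_j=k+1$ if both assortments cover $j$; $z_j=1-\epsilon$ if $j$ is an endpoint of a myopic segment and is not covered by $\mathbf a$; and $z_j=0$ otherwise.

*Step 2: $\mathbf a$ is strictly stable.* By monotonicity, it suffices to check Lemma 1(a) on whole blocks. Blocks contain no walls, so replacing $w$ by $u$ changes $\sigma$ by $O(1/R)$. We may therefore compute with base weights.

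If a block has at most one inner segment, its length times its base weight is at most $1-5s+s^2<1$. If it has two, (1) gives the following bounds.

| Position of the split | Upper bound on $\sigma$ |
|---|---|
| Left of the first inner segment | $s^2(1+s)$ |
| Inside the first inner segment | $s^2(1+s/2)+s$ |
| First gap of their junction | $(1-3s+2s^2)+(2-6s+s^2)s=1-s-4s^2+s^3$ |
| Later gap of their junction | $(1-s+2s^2)+(1-3s)s=1-s^2$ |
| Inside the second inner segment | $(1-s+2s^2)/2+(1-5s)(s+1/2)=1-2s-4s^2$ |
| Right of the second inner segment | $(1-5s)(1+s)$ |

Every entry is less than $1$.

Now let $U$ be an interval of locations not covered by $\mathbf a$. It has no base weight. If it contains a wall, then $L(U)>R$ and $\rho(U)\le-1$. Otherwise it contains at most one endpoint of a myopic segment. Indeed, two successive endpoints would enclose either a myopic segment, contrary to (C1), or an unspanned junction, which contains a wall. Hence $\rho(U)\le RW(U)-1\le-\epsilon$.

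*Step 3: Comparing $\mathbf a^*$ with other assortments.* Maximizing $r$ is the same as minimizing
$$\Gamma(\mathbf b)=R\sum_jw_j-r(\mathbf b)=|\mathbf b|+\sum_{I\in\mathbf b}L(I)W(I)+R\sum_{j\text{ not covered by }\mathbf b}w_j .$$
Locations not covered by $\mathbf a^*$ have weight zero, and inner segments have length zero. An outer segment whose long gap follows $B_q$ has length $M^{2q+1}$ and base weight at most $M^{-2q-2}$. Thus, for large $R$,
$$\Gamma(\mathbf a^*)\le k+k/M+O(1/R)\le k+\epsilon/2 .$$

Given $\mathbf b$, let $X$ be the set of myopic segments it does not span, and let $E$ be the set of junctions it spans. We claim that
$$\Gamma(\mathbf b)\ge k+\epsilon\quad\text{unless }X=E=\emptyset.\tag{3}$$
We may assume $\Gamma(\mathbf b)<k+1$. This has three consequences.

(i) Assortment $\mathbf b$ covers every location with $z_j=k+1$. It therefore covers all locations of inner segments and, by (C1), meets every myopic segment.

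(ii) No junction in $E$ contains a wall, because the endpoints of a junction have total weight at least $1/R$. So each $H\in E$ lies in a block $B_q$.

(iii) If the segment to the right of $H\in E$ is outer, it belongs to $X$. Otherwise a segment of $\mathbf b$ would have length at least $M^{2q+1}$ and weight at least $M^{-2q}$. Similarly, if the segment to the right of $H$ is inner and the one to its left is outer, the latter belongs to $X$. Otherwise a segment of $\mathbf b$ would have length at least $M$ and weight at least $s_1/2$.

Let $k_i\ge1$ be the number of segments of $\mathbf b$ meeting $J_i$. A segment meeting $h\ge1$ myopic segments spans $h-1$ junctions, so $|\mathbf b|\ge\sum_ik_i-|E|$. If $J_i\in X$, then either $k_i\ge2$ or $\mathbf b$ leaves an endpoint of $J_i$ uncovered. The second case costs at least $1-\epsilon$ and can occur only for outer segments. Distinct junctions share no gaps, so
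$$\Gamma(\mathbf b)\ge k-|E|+\sum_{J\in X}\kappa_J+\sum_{H\in E}L(H)W(I_H).\tag{4}$$
Here $I_H$ is the segment of $\mathbf b$ containing $H$, and $\kappa_J$ equals $1$ for inner $J$ and $1-\epsilon$ for outer $J$.

We distribute the last two sums among the junctions. Each $H\in E$ keeps $L(H)W(I_H)$. An inner segment in $X$ gives $1/2$ to the junction on each side. An outer segment in $X$ whose long gap follows $B_q$ gives $5s_q+\epsilon$ to the junction on its left and $1-5s_q-2\epsilon$ to the one on its right. All shares are nonnegative, and unused shares are discarded.

Suppose $H\in E$ borders an inner segment $J$ of base weight $u$. Then $H$ receives at least $L(H)u$ on account of $J$. This is clear if $J\notin X$, because then $J\subseteq I_H$. If $J\in X$, then $I_H$ contains at least half its base weight, and the share $1/2$ makes up the rest because $L(H)u\le1$. Using (iii), a junction $H\in E$ in $B_q$ therefore receives at least

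- $(1-5s_q)+(5s_q+\epsilon)$ if its right segment is outer;
- $s_q^3+(1-5s_{q-1}-2\epsilon)$ if its left segment is outer and its right segment is inner;
- $(1-s_q+s_q^2)(1+s_q)=1+s_q^3$ if both are inner.

Each amount is at least $1+\epsilon$. Thus (4) proves (3) when $E\ne\emptyset$. When $E=\emptyset$ and $X\ne\emptyset$, it gives $\Gamma(\mathbf b)\ge k+1-\epsilon$, which also suffices.

*Step 4: Removing zeros.* Fix $R$ and give all zero gaps a small positive length. Strict stability persists, as does $\Gamma(\mathbf b)>\Gamma(\mathbf a^*)$ whenever $X$ or $E$ is nonempty. If $X=E=\emptyset$, then $J_1,\dots,J_k$ lie in distinct segments of $\mathbf b$. If moreover $\mathbf b\ne\mathbf a^*$, then $\mathbf b$ has an extra segment or strictly lengthens some $J_i$, which has positive weight. Again $\Gamma(\mathbf b)>\Gamma(\mathbf a^*)$. All the finitely many required inequalities are now strict, so they survive when the zero weights are made slightly positive. □

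## 4. Multiperiod Model with Learning

### 4.1. Dynamic Programming Formulation

The taste distribution $\boldsymbol\theta=(\theta_1,\dots,\theta_N)$ is unknown and has prior $\pi$. Market sizes are i.i.d. across periods, independent of $\boldsymbol\theta$, and have a known distribution with finite mean $\mu$. Given $\boldsymbol\theta$, consumers' locations are independent draws from it. The current weights are thus $w_j=\mu\,\mathbb E_\pi[\theta_j]$.

After each period the firm observes the market size and the sales of each product. Let $\Pi_{\mathbf a}$ be its posterior after offering $\mathbf a$. With discount factor $\delta\in[0,1]$ and $v_0=0$, define
$$v_t(\pi;\mathbf a)=r(\mathbf a)+\delta\,\mathbb E_\pi[v_{t-1}(\Pi_{\mathbf a})],\qquad v_t(\pi)=\max_{\mathbf a}v_t(\pi;\mathbf a),$$
where $r$ is computed under $\pi$. An assortment is *optimal* if it attains this maximum.

The segments of an assortment, together with its set of uncovered locations, partition the locations. Following UHA, write $\mathbf b\succeq_I\mathbf a$ if the partition of $\mathbf b$ is at least as fine as that of $\mathbf a$. This holds whenever $\mathbf b$ refines $\mathbf a$. The next lemma combines their Proposition 1 and Lemma 3.

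**LEMMA 2.** *If $\mathbf b\succeq_I\mathbf a$, then $v_t(\pi;\mathbf b)-v_t(\pi;\mathbf a)\ge r(\mathbf b)-r(\mathbf a)$.*

PROOF. A firm offering $\mathbf b$ can compute the sales it would have seen under $\mathbf a$. It can then follow an optimal continuation for $\mathbf a$. □

Taking $\mathbf b=\mathbf a^*$ gives the comparison in Theorem 1 of UHA.

### 4.2. Stable Assortments and Optimal Assortments

**DEFINITION 3.** An *extension* of a market is an instance of the dynamic problem with the same $\bar p,c,d,f$, the same locations and initial weights for $j\le N$, and possibly further locations to the right of $y_N$. Every interval $I$ containing an added location must have $\rho(I)<0$ under the prior.

An extension has the same myopic assortments as the original market.

**THEOREM 1.**

(a) *In every instance, every optimal assortment is stable.*

(b) *Let $\mathbf a$ be stable in a market with positive weights, and let $\delta\in(0,1]$. Then $\mathbf a$ is optimal in the first period of some two-period extension with deterministic market size. If $\mathbf a$ is strictly stable, it can be made uniquely optimal, with a prior that is a finite mixture of Dirichlet distributions.*

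PROOF. Part (a) follows from Lemma 2. For (b), we make the sales of $\mathbf a$ a sufficient statistic for an event that determines whether the added locations are worth serving.

*Step 1: Construction.* Write $\mathbf a=(I_1,\dots,I_n)$. Put $\ell_j=e^{1/i}$ for $j\in I_i$, and $\ell_j=1$ for uncovered $j$. Define
$$\nu_j^0=\frac{w_j}{0.9+0.1\,\ell_j},\qquad \nu_j^1=\ell_j\nu_j^0 .$$
For a large integer $K$, let the market size be $m=\lceil2Kf/R\rceil$, and put $w_0=m-\sum_{j=1}^Nw_j$. Add $10K$ locations and draw one of them, $S$, uniformly. Let $\omega=1$ if $S$ is among the first $K$, and $\omega=0$ otherwise. Given $S$, set
$$m\theta_j=\begin{cases}\nu_j^\omega&\text{if }j\text{ is covered by }\mathbf a,\\ \eta_\omega w_j&\text{if }j\le N\text{ is not covered by }\mathbf a,\\ \eta_\omega w_0&\text{if }j=S,\\0&\text{otherwise,}\end{cases}$$
where $\eta_\omega$ makes the probabilities sum to one. Because $\mathbb E[\nu_j^\omega]=w_j$, we have $\mathbb E[\eta_\omega]=1$, so the original weights are preserved. Also $\eta_\omega\to1$ as $K\to\infty$.

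Each added location has positive weight at most $m/(10K)$. Take $K$ large enough that $Rm/(10K)\le f/4$, so that a product serving just one added location is unprofitable. Given $K$, space the added locations so widely that every other interval containing one of them has $L(I)>R$ and $\rho(I)<-2Rm$. This defines an extension. These longer intervals are never used in the last period. Using one in the first period makes total profit negative, so we may disregard them.

*Step 2: The firm does not test added locations.* Let $\mathbf b$ be an assortment of the original market. Let $\mathbf b'$ add to it products for $q\ge1$ individual added locations. Then
$$r(\mathbf b')-r(\mathbf b)\le q\left(\frac{Rm}{10K}-f\right).$$
Under any belief, each product in an optimal last-period assortment has nonnegative expected profit. Its unit margin therefore lies in $(0,R]$, and the assortment's fixed costs total at most $Rm$. Realized last-period profit thus lies in $[-Rm,Rm]$.

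A firm offering $\mathbf b$ can imitate the optimal continuation for $\mathbf b'$ by pretending that the extra products sold nothing. It offers nothing if that history is impossible. The two firms then act identically unless $S$ is one of the $q$ locations, an event of probability $q/(10K)$. Hence
$$v_2(\pi;\mathbf b')-v_2(\pi;\mathbf b)\le q\left(\frac{3Rm}{10K}-f\right)<0 .$$
Only assortments of the original market can therefore be optimal in the first period.

*Step 3: All refinements of $\mathbf a$ have the same profit-to-go.* Let $\mathbf b$ be an assortment of the original market. The distribution of its sales depends on $S$ only through $\omega$. The posterior is therefore determined by
$$P_{\mathbf b}=\Pr(\omega=1\mid\text{sales of }\mathbf b).$$
Let $\mathbf T=(T_1,\dots,T_N)$ count the consumers at the original locations, and let $P(\mathbf T)=\Pr(\omega=1\mid\mathbf T)$. If $D_1,\dots,D_n$ are the sales that $\mathbf a$ would generate, Bayes' rule gives
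$$\frac{P(\mathbf T)}{1-P(\mathbf T)}=\frac19\exp\Big(\sum_{i=1}^n\frac{D_i}{i}\Big)\Big(\frac{\eta_1}{\eta_0}\Big)^{m-\sum_iD_i}.\tag{5}$$
This depends only on the sales of $\mathbf a$. Thus $P_{\mathbf b}=P(\mathbf T)$ for every refinement $\mathbf b$ of $\mathbf a$.

*Step 4: All other assortments are worse than $\mathbf a$.* After the firm offers $\mathbf b$, each of the first $K$ added locations has weight $\eta_1w_0P_{\mathbf b}/K$. Each remaining added location has weight at most $m/(9K)$ and is unprofitable. Profits from the original locations stay bounded as $K$ grows. Consequently,
$$v_2(\pi;\mathbf b)=\delta Kf\,\mathbb E[(\beta P_{\mathbf b}-1)^+]+O(1),\qquad \beta=\frac{R\eta_1w_0}{Kf}\to2.\tag{6}$$
For each fixed $\mathbf T$, the Poisson limit of the multinomial distribution shows that $\Pr(\mathbf T)$ has a positive limit. The logarithm of (5) converges to
$$\sum_jT_j\ln\ell_j-\tau,\qquad \tau=\ln9+\sum_j(\nu_j^1-\nu_j^0)>2 .$$

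Suppose $\mathbf b$ does not refine $\mathbf a$. Then there is a location $j$ in some $I_i$ that $\mathbf b$ either leaves uncovered or places in a segment with a location $j'$ satisfying $\ell_{j'}<\ell_j$. In the second case, $\ln\ell_{j'}\le1/(i+1)$.

Choose an integer $x$ with $\tau i<x<\tau(i+1)$. Let $\mathbf T^+$ have $x$ consumers at $j$ and none at other original locations. Let $\mathbf T^-$ be zero in the first case, and let it move these $x$ consumers to $j'$ in the second. Both vectors produce the same sales under $\mathbf b$, whereas
$$\lim P(\mathbf T^+)>1/2>\lim P(\mathbf T^-).$$
Put $\psi(\mathbf T)=\Pr(\mathbf T)(\beta P(\mathbf T)-1)$. Grouping the vectors $\mathbf T$ by their sales $\mathbf D$ under $\mathbf b$, we obtain
$$\begin{aligned}\mathbb E[(\beta P_{\mathbf a}-1)^+]-\mathbb E[(\beta P_{\mathbf b}-1)^+]&=\sum_{\mathbf D}\Big[\sum_{\mathbf T\mapsto\mathbf D}\psi(\mathbf T)^+-\Big(\sum_{\mathbf T\mapsto\mathbf D}\psi(\mathbf T)\Big)^+\Big]\\&\ge\min\{\psi(\mathbf T^+),-\psi(\mathbf T^-)\}.\end{aligned}$$
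The last expression has a positive limit. By (6), $v_2(\pi;\mathbf a)>v_2(\pi;\mathbf b)$ for large $K$. One $K$ works for all of the finitely many such $\mathbf b$.

The optimal assortments are therefore exactly the refinements of $\mathbf a$ in the original market that have the highest immediate profit. So $\mathbf a$ is optimal if stable, and uniquely optimal if strictly stable.

*Step 5: A prior with a density.* Suppose $\mathbf a$ is strictly stable. Let $\bar{\boldsymbol\theta}$ be the prior mean, whose coordinates are positive. Replace each atom $\boldsymbol\theta$ of the prior by the Dirichlet distribution with parameter $\lambda\boldsymbol\theta+\bar{\boldsymbol\theta}$. The mixture still has mean $\bar{\boldsymbol\theta}$, and it converges weakly to the original prior as $\lambda\to\infty$. Each $v_2(\pi;\mathbf b)$ is a finite sum of maxima of finitely many integrals of polynomials in $\boldsymbol\theta$, so it is weakly continuous in $\pi$. Unique optimality therefore persists for large $\lambda$. □

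### 4.3. Comparing Optimal and Myopic Assortments

We can now state the main result.

**THEOREM 2.**

(a) *For every prior, horizon, discount factor, and market-size distribution, and for every optimal assortment $\mathbf a$, the pair $(\mathbf a^*,\mathbf a)$ satisfies* (C1)–(C3).

(b) *Conversely, let $\mathbf a^*$ and $\mathbf a$ be any assortments satisfying* (C1)–(C3), *and let $\delta\in(0,1]$. There is a two-period instance, with additional locations that neither assortment covers, in whose first period $\mathbf a^*$ is the unique myopic assortment and $\mathbf a$ is the unique optimal assortment. The market size can be taken deterministic and the prior a finite mixture of Dirichlet distributions.*

PROOF. Part (a) follows from Theorem 1(a) and Proposition 1. For (b), apply Theorem 1(b) to the market given by Proposition 2. □

Unlike informativeness, variety can always be compared. Let $n$ and $n^*$ be the numbers of products in $\mathbf a$ and $\mathbf a^*$.

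**COROLLARY 1.** *Every optimal assortment satisfies $n\ge n^*/4$. Every pair of nonnegative integers with $n\ge n^*/4$ occurs in some instance, with both assortments unique. If the locations covered by $\mathbf a^*$ form an interval, the bound improves to $n\ge n^*/3$, which is also attained.*

PROOF. By (C1), every myopic segment meets some $I\in\mathbf a$. By (C3), $I$ contains at most two myopic segments, and it meets at most two others, one at each end. Hence $n^*\le4n$. If $\mathbf a^*$ covers an interval, consecutive myopic segments are adjacent, so $I$ contains at most one by (C2).

For attainment, take $n$ consecutive copies of the compatible pair
$$\mathbf a^*=([1,2],[3,3],[5,5],[6,7]),\qquad \mathbf a=([2,6]).\tag{7}$$
Deleting myopic segments preserves compatibility, so Theorem 2(b) gives every $n^*\le4n$. For the last claim, use copies of $\mathbf a^*=([1,2],[3,3],[4,5])$ and $\mathbf a=([2,4])$. □

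Stability also limits what the firm pays for information. Observe that $L(I)W(I)$ is a product's expected total discount from the reservation price.

**COROLLARY 2.** *Every optimal assortment $\mathbf a$ satisfies*
$$L(I)W(I)\le2f\quad\text{for all }I\in\mathbf a,\qquad r(\mathbf a^*)-r(\mathbf a)\le3fn .$$
*Neither constant can be lowered over all instances.*

PROOF. The first bound is trivial for a single location. Otherwise, split $I$ at a gap containing its midpoint. Both length factors in (1) are at least $L(I)/2$, so $L(I)W(I)/2\le\sigma(I,j)\le f$.

For the second bound, divide a myopic segment $J$ into its intersections with segments of $\mathbf a$ and its maximal runs $U$ of locations not covered by $\mathbf a$. Each run contributes $(R-L(J))W(U)\le\rho(U)+f\le f$. Between two successive runs lies an entire segment of $\mathbf a$. Hence
$$\rho(J)\le\sum_{I\in\mathbf a}(R-L(J))W(I\cap J)+f\,|\{I\in\mathbf a:I\subseteq J\}| .$$
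Sum over $J$. A segment $I$ contained in a myopic segment contributes at most $\rho(I)+2f$. Any other segment contributes at most $RW(I)\le\rho(I)+3f$, by the first bound.

For sharpness, take $N$ locations of weight $1$, gaps of length $2f/N^2$, and $R=1/N^2$. Let $\mathbf a$ consist of the single segment $I=[1,N]$, whose product sells below cost for large $N$. Since $\sigma(I,j)=4fj(N-j)/N^2\le f$, the assortment is stable. It is therefore optimal in some extension. As $N\to\infty$, we have $L(I)W(I)\to2f$ and $r(\mathbf a)\to-3f$, whereas $r(\mathbf a^*)\ge0$. □

## 5. Numerical Study

**EXAMPLE 1.** This example shows four products giving way to one. Take $f=1$, $R=1000$, gap lengths $(2,\,0.05,\,0.27,\,0.27,\,0.05,\,2)$, and
$$\mathbf w=10^{-3}\,(0.98,\ 0.98,\ 1000,\ 0.01,\ 1000,\ 0.98,\ 0.98).$$
The unique myopic assortment is the four-product assortment in (7). For the segment $[2,6]$, the largest value of $\sigma$ is about $0.911$. A product at location 1 or 7 loses $0.02$. Thus $([2,6])$ is strictly stable, and Theorem 1 makes it uniquely optimal in an extension.

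**EXAMPLE 2.** This example compares how many candidates the two theorems exclude. Let $N=2k$, and suppose the unique myopic assortment is $([1,2],[3,4],\dots,[2k-1,2k])$. Theorem 1 of UHA excludes exactly the other assortments whose segments are unions of these pairs.

To count compatible assortments, scan the pairs from the left. Record whether no segment continues into the next pair, one continues without containing the current pair, or one continues and contains it. The count is the upper-left entry of
$$\begin{pmatrix}4&2&1\\3&1&1\\2&1&0\end{pmatrix}^{k}.$$

**Table 1.** Assortments excluded in Example 2.

| $N$ | All assortments | Excluded by UHA's Theorem 1 | Excluded by Theorem 2 |
|---|---|---|---|
| 4 | 34 | 4 | 10 |
| 6 | 233 | 12 | 92 |
| 8 | 1,597 | 33 | 768 |
| 10 | 10,946 | 88 | 6,072 |

## 6. Extensions

**Full Market Coverage.** The instances in Theorem 2(b) have uncovered locations. If an optimal assortment covers every location, more can be said, because the firm could stop serving part of one segment without losing information.

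**PROPOSITION 3.** *Suppose $\mathbf a^*$ is unique and an optimal assortment $\mathbf a$ covers every location.*

(a) *No segment of $\mathbf a$ contains two myopic segments. Hence $n^*\le2n-1$.*

(b) *If $I\in\mathbf a$ contains every myopic segment it meets, then $I\in\mathbf a^*$.*

PROOF. Replacing $I\in\mathbf a$ by any family of disjoint subintervals gives an assortment $\mathbf b\succeq_I\mathbf a$. By Lemma 2, no such family earns more than $\rho(I)$. In (b), we can therefore replace the myopic segments inside $I$ by $I$ without lowering $r$. Uniqueness gives $I\in\mathbf a^*$.

For (a), suppose $I$ contains consecutive myopic segments $J,J'$. Let their junction have length $g$, and let the locations strictly between them have total weight $w$. Delete those locations and divide the rest of $I$ into intervals $I'\supseteq J$ and $I''\supseteq J'$. Profit changes by
$$(g+L(I''))W(I')+(g+L(I'))W(I'')-(R-L(I))w-f .$$
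This is positive when $I$ is the smallest interval containing $J$ and $J'$, and it cannot decrease when $I$ is enlarged. That is a contradiction. Finally, every myopic segment lies inside a segment of $\mathbf a$ or contains one of the $n-1$ gaps between them. □

When $\mathbf a^*$ is unique, Theorem 2(a) and Proposition 3 together contain UHA's conclusion. Suppose $\mathbf a$ is optimal and $\mathbf a^*\succeq_I\mathbf a$. If $\mathbf a$ covers every location, Proposition 3(b) gives $\mathbf a=\mathbf a^*$. Otherwise, (C1) forces the two assortments to have the same uncovered set. Each segment of $\mathbf a$ is then a union of myopic segments, and (C2) gives $\mathbf a=\mathbf a^*$.

**Unobservable Market Size.** Theorems 1 and 2 and both corollaries remain true when the firm observes only sales. Their necessary conditions use Lemma 2 only for refinements, and the sales of a refinement determine the sales of $\mathbf a$ without knowledge of the market size. Their converses use a deterministic market size, for which observability is irrelevant.

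## 7. Conclusion

Learning can shift the boundaries between market segments and can reduce variety, but only within the limits set by (C1)–(C3). These are the only restrictions on the pair of assortments that hold across all instances. In particular, a learning firm may offer as few as one quarter of the myopic number of products, and never fewer.

Our converse uses additional locations and a prior under which current sales are informative about demand there. Two questions remain open: which pairs occur when the number of locations is fixed in advance, and which occur under a single Dirichlet prior. The necessary conditions hold in both settings, but they need not be sufficient.
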